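# Steering from Noisy Quotients: The Asymptotic Price of Pair-Specific Null Contrasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Quotient least squares recovers a steering vector at the parametric rate when the nuisance span of every contrast pair is observed. We ask how much of this guarantee survives when each pair has its own $q$ nuisance directions in $\mathbb R^d$, of strength at least $\rho$, seen only through null contrasts with known Gaussian noise level $\sigma$. Assume bounded nuisance coefficients, a well-conditioned information operator, and Gram determinants that are comparable across pairs. We study the factor by which the large-sample minimax risk exceeds the observed-span rate. For fixed $q$ and $d\ge4q$, it has order $(1+d\sigma^4/\rho^4)^q$. When $q\to\infty$ with $q=o(d)$, it has a sharp transition in $x=dq\sigma^4/\rho^4$: it is bounded for $x<1$ and equals $\exp\{q(\log x-1+1/x)+o(q)\}$ for $x>1$. The lower bound is a closed-form Wishart probability and applies to every estimator, even when the information operator is nearly the identity. An explicit determinant-weighted estimator gives the upper bounds.

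## 1 Introduction

A contrast pair carries a target concept together with whatever other features distinguish its two prompts. Nguyen et al. remove these features by projecting each pair away from its active nuisance span. With $m$ pairs, their quotient least squares (QLS) estimator has squared error of order $\sigma^2\operatorname{tr}(\mathcal I_c^{-1})/m$, where the information operator $\mathcal I_c$ is the mean projector.

That guarantee needs exact projectors. Nguyen et al. recommend measuring nuisance directions with null contrasts, which change a nuisance feature and leave the concept fixed. For estimated projectors they give a deterministic leakage bound, and they note that it is not a statistical guarantee. The bound does not decrease with $m$. This leaves open whether their rate extends to estimated spans.

We answer this for pair-specific spans, bounded coefficients and Gaussian null contrasts, in the limit of many pairs. The relevant signal level is $\rho^2=\sigma^2\sqrt{dq}$, which $\mathcal I_c$ does not record. Suppose $1\ll q\ll d$ and the Gram determinants are comparable. Above that level, estimating the spans costs a constant factor. Below it, every estimator pays a factor exponential in $q$, and we find the exact exponent. The cause is that a projector is a rational function of the nuisance directions. A valid estimating equation has to cancel its complex poles, and this cancellation becomes expensive at the threshold.

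## 2 Related Work

Mean activation differences are the standard way to build steering vectors (Turner et al., 2023; Rimsky et al., 2024), and the random quotient model of Nguyen et al. is our starting point. Aimoldin et al. (2026) give minimax limits for removing a shift learned from noisy calibration contrasts. In our problem the nuisance span changes with every pair, so further pairs never determine it.

Statistically, this is an incidental-parameter problem (Neyman and Scott, 1948). Efficiency bounds are known for unit-specific coefficients on exactly observed regressors (Chamberlain, 1992), and for a common slope on a mismeasured regressor (Bickel and Ritov, 1987). Projecting a score away from nuisance directions is classical. Bonhomme (2012) and Bonhomme et al. (2024) develop general constructions of this kind. Our contribution is to bound that projection sharply when both difficulties are present and the number of regressors grows. We know of no earlier threshold or exponent for this problem.

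The estimator combines two known devices. Adding imaginary noise removes Gaussian bias (Stefanski, 1989), and González-Sanz et al. (2025) use debiased polynomials to estimate algebraic sets. Determinant weights remove inversion bias (Dereziński and Mahoney, 2019). We show that the combination has the optimal exponential cost.

The scale $\rho=\sigma(dq)^{1/4}$ is familiar as the point where a low-rank signal separates from the spectrum of a rectangular noise matrix (Benaych-Georges and Nadakuditi, 2012). That result concerns one matrix. Ours concerns all estimators that pool arbitrarily many. The proofs use the Segal–Bargmann transform (Bargmann, 1961), the polynomial decomposition of Faraut and Korányi (1990), and zonal identities (Muirhead, 1982).

## 3 Problem Setup

Pair $i$ has nuisance directions $\Gamma_i\in\mathbb R^{d\times q}$ and coefficients $a_i\in\mathbb R^q$. We observe the contrast and one null contrast per direction:
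$$Y_i=\beta+\Gamma_ia_i+\xi_i,\qquad Z_i=\Gamma_i+\Xi_i. \tag{1}$$
The $(\Gamma_i,a_i)$ are i.i.d. from an unknown law $Q$. The entries of $\xi_i$ and $\Xi_i$ are i.i.d. $N(0,\sigma^2)$ and independent of them. Throughout, $d\ge4q$, and $\sigma$ and the signal level $\rho$ are known.

Write $G=\Gamma^\top\Gamma$, $D=\det G$, $P=I-\Gamma G^{-1}\Gamma^\top$ and $\mathcal I_c=\mathbb EP$. For $0<\lambda\le3/4$ and $L>1$, let $\mathcal Q(\lambda,L)$ contain the laws with $\mathcal I_c\succeq\lambda I$ under which, almost surely,
$$G\succeq\rho^2I,\qquad \|a\|_2\le1,\qquad D_0\le D\le LD_0 \tag{2}$$
for some unknown $D_0>0$. We call the last requirement the volume condition. Setting $L=\infty$ removes it.

The coefficient bound is needed to make $Z$ useful. Replacing $(\beta,\Gamma)$ by $(\beta+\Delta,\ \Gamma-\Delta a^\top/\|a\|_2^2)$ leaves $Y$ unchanged and moves $Z$ by only $\|\Delta\|_2/\|a\|_2$.

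Define the *inflation factor*
$$\mathcal V(\lambda,L)=\frac1{\sigma^2d}\,\sup_{R>0}\ \liminf_{m\to\infty}\ \inf_{\hat\beta}\ \sup_{\beta\in\mathbb R^d,\ Q\in\mathcal Q(\lambda,L)}\mathbb E\min\{m\|\hat\beta-\beta\|_2^2,R\}. \tag{3}$$
If the projectors were observed, this quantity would lie between $1$ and $1/\lambda$, with the upper bound given by QLS. Finally, set
$$\tau=\sigma/\rho,\qquad x=dq\tau^4 .$$

## 4 Estimators

Multiplying the projector by the Gram determinant gives a polynomial:
$$K(\Gamma)=\det(\Gamma^\top\Gamma)\,I-\Gamma\operatorname{adj}(\Gamma^\top\Gamma)\Gamma^\top=DP. \tag{4}$$
It has the unbiased estimator $\hat K(Z)=\mathbb E_{\Xi'}K(Z+\mathrm i\,\Xi')$, where $\Xi'$ is an independent copy of $\Xi$. This is a real polynomial in $Z$ of degree $2q$. *Determinantal QLS* is
$$\hat\beta=\Big(\sum_{i=1}^m\hat K(Z_i)\Big)^\dagger\sum_{i=1}^m\hat K(Z_i)Y_i. \tag{5}$$

## 5 Theory

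### 5.1 Recovery from Null Contrasts

The first result is a finite-sample guarantee with no persistent leakage term.

**Theorem 1 (Determinantal QLS Upper Bound).** *Suppose $12q\sigma^2\le\rho^2$ and $L<\infty$. Put*
$$y=\frac{d\sigma^4}{(\rho^2-2q\sigma^2)^2},\qquad \kappa=\sum_{k=0}^q\binom qk(k+2)!\,y^k .$$
*For every $\beta$, every $Q\in\mathcal Q(\lambda,L)$ and every $m$, there is an event $\mathcal E$ with*
$$\mathbb P(\mathcal E^c)\le\frac{8L^2\kappa d}{\lambda^2m},\qquad \mathbb E\big[\|\hat\beta-\beta\|_2^2\,\mathbf 1_{\mathcal E}\big]\le\frac{32L^2\kappa}{\lambda^2}\cdot\frac{\sigma^2d}{m}. \tag{6}$$
*In particular, $\mathcal V(\lambda,L)\le32L^2\kappa/\lambda^2$. If $12q\sigma^2>\rho^2$, the same conclusions hold with $\kappa=C_q(d\tau^4)^q$, where $C_q$ depends only on $q$.*

*Proof Sketch.* Since $K(\Gamma)\Gamma=0$, the estimating equation is unbiased. Its second moment equals that of $K$ under complex Gaussian noise, where an expansion in minors has orthogonal terms. See Section A.2.

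### 5.2 Minimax Lower Bound

Let $X$ be a $q\times2$ matrix of independent standard real Gaussians, and define
$$\varepsilon_q(T)=\mathbb P\big(\|X\|_{\rm op}^2\le T\big).$$
This probability solves an extremal problem on the space $\mathrm{Sym}$ of complex symmetric $q\times q$ matrices.

**Lemma 2 (Cost of Vanishing on Singular Matrices).** *Let $\mathbf S\in\mathrm{Sym}$ have density proportional to $e^{-\|S\|_F^2}$. For real symmetric $S_0$, let $e(S_0)$ be the least constant such that*
$$|f(S_0)|^2\le e(S_0)\,\mathbb E|f(S_0+\mathbf S)|^2 \tag{7}$$
*for all entire $f$ that vanish on the singular matrices and make the expectation finite. Then $e$ is continuous, and $e(\sqrt t\,I)=\varepsilon_q(2t)$ for $t>0$.*

*Proof Sketch.* After recentering, the admissible functions are spanned by the Faraut–Korányi components with exactly $q$ rows. Their reproducing kernels sum to a Wishart distribution function. See Section A.3.

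**Theorem 3 (Noisy-Quotient Minimax Lower Bound).** *For all $d\ge4q$, $\sigma,\rho>0$, $0<\lambda\le3/4$ and $1<L\le\infty$,*
$$\mathcal V(\lambda,L)\ \ge\ \frac d{d-q}\cdot\frac1{\varepsilon_q(T)},\qquad T=\frac{\rho^4}{(d-2q+1)\sigma^4}. \tag{8}$$
*For any $\eta>0$, the bound still holds if the class is restricted to $\mathcal I_c=(1-q/d)I$, $G\preceq(1+\eta)\rho^2I$ and $\|a\|_2\le\eta$, and the estimator is told the law of $\Gamma$.*

On these instances $\operatorname{tr}(\mathcal I_c^{-1})=d^2/(d-q)$. So (8) is exactly the observed-projector risk of QLS, multiplied by $1/\varepsilon_q(T)$.

*Proof Sketch.* Let the coefficients depend on $\Gamma$ so as to hide a small change in $\beta$. By rotation invariance, the matrix defining the residual score has conditional mean $f(G)P$. This mean is an entire function of $\Gamma$, which forces $f$ to vanish on all singular complex Gram matrices. Lemma 2 then bounds the Fisher information. See Section A.4.

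### 5.3 Explicit Phase Diagram

**Corollary 4 (Null-Contrast Phase Diagram).** *Fix $0<\lambda\le3/4$ and $1<L<\infty$, and write $\mathcal V=\mathcal V(\lambda,L)$.*

*(i) For all $d\ge4q$ and $\sigma,\rho>0$, we have $\mathcal V\asymp(1+d\sigma^4/\rho^4)^q$, with constants depending only on $q,\lambda,L$.*

*(ii) Let $q\to\infty$ and $q/d\to0$, with $x$ fixed. If $x<1$, then*
$$1\le\liminf\mathcal V\le\limsup\mathcal V\le\frac{64L^2}{\lambda^2(1-x)^3}.$$
*If $x\ge1$, then*
$$\frac1q\log\mathcal V\ \longrightarrow\ \log x-1+\frac1x. \tag{9}$$

*Proof Sketch.* Bound $\varepsilon_q$ by a chi-square tail and $\kappa$ by an exponential series. The two exponents coincide. See Section A.5.

### 5.4 Unequal Volumes

For sufficiently strong null contrasts, the volume condition can be removed.

**Proposition 5 (Recovery without the Volume Condition).** *If $x\le2^{-16}$, then $\mathcal V(\lambda,\infty)\le C/\lambda^2$ for an absolute constant $C$.*

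Theorem 3 also covers $L=\infty$. In this larger class the change from bounded to exponential cost therefore still occurs at $x$ of constant order.

*Proof Sketch.* Split each null contrast into two independent copies. Use one to estimate $K$ and the other to estimate an entire approximation of $1/D$. See Section A.6.

## 6 Examples and Analysis

The plug-in method runs QLS with the projector $\hat P$ onto $\operatorname{span}(Z)^\perp$. It is inconsistent. Take a bounded rotation-invariant law for $\Gamma$, and let $a=\Gamma^\top v$ for a small $v\ne0$. Invariance gives $\mathbb E\hat P=(1-q/d)I$ and $\mathbb E\hat P\Gamma\Gamma^\top=d^{-1}\mathbb E\|\hat P\Gamma\|_F^2\,I$. The error therefore converges to $v\,\mathbb E\|\hat P\Gamma\|_F^2/(d-q)\neq0$.

The projector error $\|\hat P-P\|_{\rm op}$, which drives the leakage bound of Nguyen et al., cannot locate the transition. In the regime of Corollary 4(ii), $d\sigma^2/\rho^2\to\infty$. If $\|G\|_{\rm op}=O(\rho^2)$, a column $z$ of $Z$ has $\hat Pz=0$, while $\|Pz\|_2/\|z\|_2\to1$ in probability. So the projector error tends to its maximum value $1$ in both phases, including the one in which (5) loses only a constant factor.

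The transition is steep at ordinary dimensions. Table 1 evaluates the bounds, using (15) and (16) below.

| $\rho^2/\sigma^2$ | $x$ | Bound |
|---|---|---|
| 1024 | 1/8 | $\kappa\le3.2$ in Theorem 1 |
| 256 | 2 | $\mathcal V\ge370$ |
| 128 | 8 | $\mathcal V\ge10^{16}$ |

Table 1: Analytic bounds for $d=4096$ and $q=32$.

## 7 Limitations

The spans are pair-specific. If a small labelled dictionary is reused, its null contrasts can be pooled and our lower bound does not apply. The noise is Gaussian and isotropic, with known variance.

The lower bound takes $m\to\infty$ first, and we do not quantify how large $m$ must be. At moderate accuracy, a biased estimator may do better. The proof also needs the Gram matrix to be unknown, although an arbitrarily small uncertainty suffices. If $G$ is known exactly, $P$ is quadratic in $\Gamma$ and there is no pole to cancel.

The exact threshold and the matching upper exponent use the volume condition. Without it, we locate the transition only between $x=2^{-16}$ and $x=1$. We report no language-model experiments.

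## 8 Conclusion

Under (2), the parametric rate for random quotients extends to spans measured by noisy null contrasts (Theorem 1), but the information operator no longer determines its constant (Theorem 3). When $1\ll q\ll d$, the extension costs a constant factor above $\rho^2=\sigma^2\sqrt{dq}$ and an exponential factor below it, and determinantal QLS attains the best possible exponent (Corollary 4).

## A Full Proofs

### A.1 Gaussian Preliminaries

The letter $W$ denotes a matrix of independent circular complex Gaussians with $\mathbb E|W_{jk}|^2=1$. Transposition never includes conjugation. We put $n=d-q$ and use three standard facts.

*Segal–Bargmann isometry* (Bargmann, 1961). If $\mathbb E|h(\Gamma_0+\Xi)|^2<\infty$, then $\bar h(\Gamma):=\mathbb Eh(\Gamma+\Xi)$ extends to an entire function, and
$$\mathbb E|h(\Gamma_0+\Xi)|^2=\mathbb E|\bar h(\Gamma_0+\sigma W)|^2. \tag{10}$$

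*Phase averaging.* Homogeneous holomorphic polynomials of different degrees in $W$ are orthogonal. For entire $f$, the value $\mathbb E|f(W)|^2\in[0,\infty]$ is the sum of the second moments of its homogeneous parts, so it is at least $|f(0)|^2$. If $f(W)$ is integrable, its mean is $f(0)$. Since $\Xi+\mathrm i\Xi'$ is circular, this shows that $\hat K$ is unbiased for $K$.

*Takagi factorization.* Every complex symmetric matrix equals $U^\top\operatorname{diag}(c)U$, with $U$ unitary and $c$ its vector of singular values.

### A.2 Determinantal QLS Upper Bound

*Proof of Theorem 1.* Definition (4) makes sense for complex matrices of any shape, with $K=I$ when there are no columns. The matrix $K$ is symmetric, and
$$K(\Gamma)\Gamma=0,\qquad K(O\Gamma U)=\det(U)^2\,OK(\Gamma)O^\top,\qquad w^\top K(\Gamma)w=\det\big([\Gamma,w]^\top[\Gamma,w]\big)$$
for orthogonal $O$ and invertible $U$. In particular, $K$ is homogeneous of degree two in each column.

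Condition on $\Gamma=\Gamma_0$. Put $\mathbf K=K(\Gamma_0+\sigma W)$ and $V=\mathbb E\|\mathbf K\|_F^2$. By (10), $V=\mathbb E\|\hat K\|_F^2$.

*Step 1: nuisance leakage.* We claim that for every $a\in\mathbb R^q$,
$$\mathbb E\|\hat K\Gamma_0a\|_2^2=\mathbb E\|\mathbf K\Gamma_0a\|_2^2\le3\sigma^2\|a\|_2^2\,V. \tag{11}$$
The equality is (10). Next, $\mathbf K\Gamma_0a=-\sigma\mathbf KWa$. After a right rotation, $Wa=\|a\|_2w$, where $w$ is the first column of $W$. Let $(f_j)$ be a row of $\mathbf K$. In the Gaussian $L^2$ inner product on holomorphic polynomials, multiplication by $w_j$ is adjoint to $\partial_j=\partial/\partial w_j$. Hence
$$\Big\|\sum_jw_jf_j\Big\|^2=\sum_j\|f_j\|^2+\sum_{j,l}\langle\partial_lf_j,\partial_jf_l\rangle\le\sum_j\Big(\|f_j\|^2+\sum_l\|\partial_lf_j\|^2\Big)\le3\sum_j\|f_j\|^2,$$
because $f_j$ has degree at most two in $w$. Summing over rows proves (11).

*Step 2: reduction to minors.* Assume $12q\tau^2\le1$. Rotate so that $\Gamma_0$ has upper block $A_0=\operatorname{diag}(\rho_1,\dots,\rho_q)$, with $\rho_j\ge\rho$, and lower block zero. By (11) and symmetry, the first $q$ rows and columns of $\mathbf K$ contribute at most $6q\tau^2V\le V/2$ to $V$. Thus $V\le2\mathbb E\|\mathbf K_{22}\|_F^2$, where $\mathbf K_{22}$ is the lower right $n\times n$ block.

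Write the blocks of $\Gamma_0+\sigma W$ as $A=A_0+\sigma W_1$ and $B=\sigma W_2$. Condition on $A$, factor $A^\top A=U^\top\operatorname{diag}(c)U$, and put $\tilde B=BU^{-1}$, which has the law of $B$. For a real unit vector $v$, the matrix determinant lemma gives
$$v^\top\mathbf K_{22}v=\det(U)^2\det\big(\operatorname{diag}(c)+\tilde B^\top(I-vv^\top)\tilde B\big).$$
Expanding in principal minors yields
$$\mathbf K_{22}=\det(U)^2\sum_{J\subseteq[q]}\Big(\prod_{j\notin J}c_j\Big)K(\tilde B_J),$$
where $\tilde B_J$ keeps the columns in $J$. These terms are orthogonal, by phase invariance of each column.

Let $W^{(k)}$ be $n\times k$. By Cauchy–Binet, $\det(W^{(k)\top}W^{(k)})$ is the sum of the squares of the maximal minors. These squares are orthogonal, by phase invariance of each row. The squared modulus of a minor is distributed as a product of independent Gamma variables of shapes $1,\dots,k$. Hence
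$$\mathbb E|\det(W^{(k)\top}W^{(k)})|^2=\binom nk\,k!\,(k+1)!\le d^k(k+1)!.$$
Also, $\mathbb E|w^\top Kw|^2=2\|K\|_F^2$ for a fixed symmetric $K$. Appending a column therefore gives $\mathbb E\|K(W^{(k)})\|_F^2\le d^{k+1}(k+2)!/2$. With $\Lambda^j$ denoting the matrix of $j\times j$ minors, we obtain
$$V\le\sum_{k=0}^q d^{k+1}(k+2)!\,\sigma^{4k}\ \mathbb E\|\Lambda^{q-k}(A^\top A)\|_F^2. \tag{12}$$

*Step 3: the upper block.* Let $A',A''$ be independent copies of $A_0+\sqrt2\sigma W_1$, and realize $A$ as their average. Their difference is circular and independent of $A$. Thus $\Lambda^{q-k}(A^\top A)=\mathbb E[\Lambda^{q-k}(A'^\top A'')\mid A]$.

Put $H=\mathbb E\Lambda^{q-k}(A'A'^*)$. This matrix is diagonal, because the law of $A'$ is invariant under conjugation by diagonal unitaries. Jensen's inequality and independence bound the expectation in (12) by $\sum_{|J|=q-k}H_{JJ}^2$.

The entry $H_{JJ}$ is the expected squared norm of the wedge product of the rows of $A'$ indexed by $J$. Expand each row into its mean and its noise. The resulting terms are orthogonal. A term with $l$ noise rows involves $l$ Gaussian vectors in a complement of dimension $k+l$, which contributes $(2\sigma^2)^l(k+l)!/k!$. Therefore
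$$H_{JJ}\le\prod_{j\in J}\rho_j^2\ \sum_l\binom{q-k}l\frac{(k+l)!}{k!}(2\tau^2)^l\le\frac D{\rho^{2k}}\sum_{l\ge0}\binom{k+l}l(2q\tau^2)^l=\frac{D\rho^{-2k}}{(1-2q\tau^2)^{k+1}}.$$
Substituting in (12) gives
$$V\le(1-2q\tau^2)^{-2}\,d\kappa D^2\le2d\kappa D^2. \tag{13}$$

If $12q\tau^2>1$, compare with the noise level $\sigma_0^2=\rho^2/(12q)$. Since $K$ has degree $2q$, phase averaging gives $V(\sigma)\le(\sigma/\sigma_0)^{4q}V(\sigma_0)$. So $V\le2d\kappa D^2$ holds with $\kappa=C_q(d\tau^4)^q$.

*Step 4: averaging.* We have $\mathbb E\hat K=\mathbb E[DP]\succeq\lambda D_0I$. Let $\mathcal E$ be the event that $m^{-1}\sum_i\hat K(Z_i)$ is within $\lambda D_0/2$ of its mean in Frobenius norm. Chebyshev's inequality and (13) give the first bound in (6). On $\mathcal E$,
$$\|\hat\beta-\beta\|_2\le\frac2{\lambda D_0}\Big\|\frac1m\sum_i\hat K(Z_i)(\Gamma_ia_i+\xi_i)\Big\|_2 .$$
The summands are independent and centered. By (11) and (13), each has second moment at most $4\sigma^2\cdot2d\kappa L^2D_0^2$. This gives the second bound. $\square$

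### A.3 Cost of Vanishing on Singular Matrices

Give functions on $\mathrm{Sym}$ the norm $\|f\|^2=\mathbb E|f(\mathbf S)|^2$. For a partition $\mu=(\mu_1\ge\dots\ge\mu_q\ge0)$, let $(\nu)_\mu=\prod_j(\nu-\frac{j-1}2)_{\mu_j}$, a product of rising factorials. We use the following results of Faraut and Korányi (1990).

- The polynomials on $\mathrm{Sym}$ split orthogonally into pairwise inequivalent irreducible spaces $\mathcal P_\mu$ under the unitary congruences $S\mapsto U^\top SU$. The space $\mathcal P_\mu$ is homogeneous of degree $|\mu|$, and $\det\cdot\mathcal P_\mu=\mathcal P_{\mu+\mathbf 1}$.
- Their reproducing kernels $k_\mu$ satisfy $\sum_\mu k_\mu(S,S')=e^{\operatorname{tr}S\overline{S'}}$. Near zero, $\sum_\mu(\nu)_\mu k_\mu(S,S')=\det(I-S\overline{S'})^{-\nu}$.
- With $\alpha=(q+1)/2$, we have $k_\mu(I,I)=\dim\mathcal P_\mu/(\alpha)_\mu$.

Here $k_\mu(S,I)=C_\mu(S)/|\mu|!$, where $C_\mu$ is the zonal polynomial. Thus ${}_1F_1(a;c;S)=\sum_\mu\frac{(a)_\mu}{(c)_\mu}k_\mu(S,I)$. From Muirhead (1982, Chapter 7 and Theorem 9.7.1) we use three identities.

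- Kummer's relation is ${}_1F_1(a;c;S)=e^{\operatorname{tr}S}{}_1F_1(c-a;c;-S)$.
- The value $C_\mu(I_r)$ equals $(r/2)_\mu$ times a constant independent of $r$.
- For $q\ge2$, the distribution function of the $2\times2$ Wishart matrix $X^\top X$ gives $\varepsilon_q(2t)=\frac{(2t)^q}{(q+1)!}\,{}_1F_1(\frac q2;\frac{q+3}2;-tI_2)$.

*Proof of Lemma 2.* Put $F(S)=f(S)\exp(\operatorname{tr}SS_0-\|S_0\|_F^2/2)$. Completing the square gives $\|F\|^2=\mathbb E|f(S_0+\mathbf S)|^2$, and $|F(S_0)|^2=|f(S_0)|^2e^{\|S_0\|_F^2}$.

The singular matrices form a cone, and $\det$ is irreducible on $\mathrm{Sym}$. So $F$ vanishes on this cone exactly when each of its homogeneous parts is divisible by $\det$. Equivalently, $F$ lies in the closed span of the $\mathcal P_\mu$ with $\mu_q\ge1$. The reproducing property gives
$$e(S_0)=e^{-\|S_0\|_F^2}\sum_{\mu_q\ge1}k_\mu(S_0,S_0).$$
This series is dominated by the exponential series, so $e$ is continuous.

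Now $\dim\mathcal P_{\mu+\mathbf 1}=\dim\mathcal P_\mu$ and $(\alpha)_{\mu+\mathbf 1}=2^{-q}(q+1)!\,(\alpha+1)_\mu$. Hence
$$e(\sqrt t\,I)=\frac{(2t)^q}{(q+1)!}\,e^{-qt}\,{}_1F_1(\alpha;\alpha+1;tI_q)=\frac{(2t)^q}{(q+1)!}\,{}_1F_1(1;\alpha+1;-tI_q).$$
Since $(1)_\mu C_\mu(I_q)=(q/2)_\mu C_\mu(I_2)$, the last function equals ${}_1F_1(q/2;\alpha+1;-tI_2)$. This proves the claim for $q\ge2$. For $q=1$, the kernel sum gives $1-e^{-t}=\mathbb P(\chi_2^2\le2t)$ directly. $\square$

We also need a comparison. For entire $h$ on $\mathrm{Sym}$ and $W_2$ of size $n\times q$,
$$\mathbb E|h(\sigma^2W_2^\top W_2)|^2\ \ge\ \mathbb E|h(s\mathbf S)|^2,\qquad s^2=2(d-2q+1)\sigma^4. \tag{14}$$
To prove it, write $h=\sum h_\mu$. The law of $W_2^\top W_2$ is invariant under unitary congruence. Schur's lemma therefore gives $\mathbb E|h(W_2^\top W_2)|^2=\sum b_\mu\|h_\mu\|^2$ for some constants $b_\mu$. Take $h(S)=e^{\operatorname{tr}S\overline{S'}}$ with $S'$ small. Takagi factorization and a Gaussian integral give
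$$\sum_\mu b_\mu k_\mu(S',S')=\det(I-4S'\overline{S'})^{-n/2}.$$
So $b_\mu=4^{|\mu|}(n/2)_\mu\ge(2(n-q+1))^{|\mu|}$, which is (14).

### A.4 Noisy-Quotient Minimax Lower Bound

*Proof of Theorem 3.* Take $0<\eta\le1$ with $(1+\eta)^q\le L$. Let $\Gamma$ be uniform on the bounded open set
$$\Omega=\{\Gamma:\ \rho^2I\prec\Gamma^\top\Gamma\prec(1+\eta)\rho^2I\}.$$
This law is invariant under $O(d)$, so $\mathcal I_c=(1-q/d)I\succeq\lambda I$. It also satisfies the volume condition.

*Step 1: the residual score.* Work in the Hilbert space of real $d\times d$ matrix functions of $Z$, with $\langle M,M'\rangle=\mathbb E\operatorname{tr}M^\top M'$. Let
$$\mathcal T=\{\mathbb E[\Gamma N(\Gamma)\mid Z]:\ N\text{ bounded, measurable, of size }q\times d\}.$$
Let $M_*$ be the projection of the constant $I$ onto $\mathcal T^\perp$. Then $\|M_*\|=\operatorname{dist}(I,\mathcal T)$ and $\|M_*\|^2=\mathbb E\operatorname{tr}M_*$.

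For almost every $\Gamma_0\in\Omega$, the function $M_*$ has a finite conditional second moment. So $\Phi(\Gamma)=\mathbb EM_*(\Gamma+\Xi)$ is entire, and (10) holds at each such $\Gamma_0$. Orthogonality to $\mathcal T$ gives $\Gamma^\top\Phi(\Gamma)=0$ almost everywhere on $\Omega$, and hence everywhere by analyticity.

The isometries $M\mapsto O^\top M(O\,\cdot)O$, for $O\in O(d)$, fix $I$ and preserve $\mathcal T$. They therefore fix $M_*$, and $\Phi(O\Gamma)=O\Phi(\Gamma)O^\top$.

*Step 2: cancellation of the pole.* Let $\Gamma$ be real and of full rank. Then $\Phi(\Gamma)$ commutes with every orthogonal map that fixes $\operatorname{span}\Gamma$ pointwise. So it is block diagonal, and scalar on the orthogonal complement. Since $\Gamma^\top\Phi=0$, we get $\Phi=\varphi P$, where $\varphi=\operatorname{tr}\Phi/(d-q)$ is entire and $O(d)$-invariant. By analyticity,
$$\det(\Gamma^\top\Gamma)\,\Phi(\Gamma)=\varphi(\Gamma)K(\Gamma)\qquad\text{for all complex }\Gamma .$$

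By the first fundamental theorem of invariant theory for $O(d)$, each homogeneous part of $\varphi$ is a polynomial in $\Gamma^\top\Gamma$. By Takagi factorization, every $S\in\mathrm{Sym}$ equals $A^\top A$ for a $q\times q$ matrix with $\|A\|_{\rm op}^2=\|S\|_{\rm op}$. The series of these polynomials thus converges locally uniformly on $\mathrm{Sym}$. Hence $\varphi(\Gamma)=f(\Gamma^\top\Gamma)$ with $f$ entire.

Suppose $S=A^\top A$ has rank $q-1$. Stack $A$, $I_q$, $\mathrm iI_q$ and zero rows to form $\Gamma$. Then $\Gamma^\top\Gamma=S$ and $\Gamma$ has full column rank, so $K(\Gamma)=-\Gamma\operatorname{adj}(S)\Gamma^\top\ne0$. The displayed identity forces $f(S)=0$. By continuity, $f$ vanishes on every singular matrix.

*Step 3: the information bound.* Where $\det(\Gamma^\top\Gamma)\ne0$, the matrix $K(\Gamma)/\det(\Gamma^\top\Gamma)$ is idempotent of rank $d-q$. Its squared Frobenius norm is thus at least $d-q$, and $\|\Phi\|_F^2\ge(d-q)|\varphi|^2$.

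Fix $\Gamma_0\in\Omega$ at which (10) holds, with Gram matrix $G_0$, and rotate its lower $n$ rows to zero. Apply (10), then phase averaging in the upper block of $W$, then (14):
$$\mathbb E\big[\|M_*\|_F^2\mid\Gamma_0\big]\ge(d-q)\,\mathbb E|f(G_0+\sigma^2W_2^\top W_2)|^2\ge(d-q)\,\mathbb E|f(G_0+s\mathbf S)|^2 .$$
Let $e_\eta=\sup_\Omega e(G/s)$. Applying Lemma 2 to $f(s\,\cdot)$ and averaging over $\Gamma_0$ gives $(d-q)\mathbb E\varphi^2\le e_\eta\|M_*\|^2$. Since $\|M_*\|^2=(d-q)\mathbb E\varphi$, Cauchy–Schwarz yields
$$\|M_*\|^2\le(d-q)e_\eta .$$
By Lemma 2, $e_\eta\to\varepsilon_q(2\rho^4/s^2)=\varepsilon_q(T)$ as $\eta\to0$.

*Step 4: a hard submodel.* Choose a bounded $N$ such that $M=I+\mathbb E[\Gamma N\mid Z]$ satisfies $\|M\|^2\le(d-q)e_\eta+\eta$. Replace $N(\Gamma)$ by the Haar average of $N(O\Gamma)O$. This does not increase $\|M\|$, and it makes $\mathbb EM^\top M=(\|M\|^2/d)I$. Moreover $M\neq0$, because $\hat K\perp\mathcal T$ and so $\langle M,\hat K\rangle=\mathbb E\operatorname{tr}K>0$.

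Fix $\beta_0$ and set $a=N(\Gamma)(\beta-\beta_0)$. Then $\|a\|_2\le\eta$ for $\beta$ near $\beta_0$, and
$$Y=\beta_0+(I+\Gamma N)(\beta-\beta_0)+\xi .$$
With $\Gamma$ observed, this is a Gaussian linear model with bounded design. It is differentiable in quadratic mean at $\beta_0$, with score $\sigma^{-2}(I+\Gamma N)^\top(Y-\beta_0)$. Passing to a statistic preserves this differentiability and replaces the score by its conditional expectation (Le Cam and Yang, 1988). At $\beta_0$, the vector $Y$ is independent of $(\Gamma,Z)$. So the score of $(Y,Z)$ is $\sigma^{-2}M^\top(Y-\beta_0)$, and its Fisher information is $\mathcal F=\|M\|^2I/(d\sigma^2)$.

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds the limiting minimax risk for any bowl-shaped loss from below by the expected loss of $N(0,\mathcal F^{-1})$. Apply it to $\min\{\|\cdot\|_2^2,R\}$ and let $R\to\infty$:
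$$\mathcal V\ge\frac{\operatorname{tr}\mathcal F^{-1}}{\sigma^2d}\ge\frac d{(d-q)e_\eta+\eta}.$$
Letting $\eta\to0$ proves (8). Each submodel keeps the law of $\Gamma$ fixed, and for small enough $\eta$ it obeys the additional restrictions in the theorem. $\square$

### A.5 Explicit Phase Diagram

*Proof of Corollary 4.* Since $\|X\|_F^2\le2\|X\|_{\rm op}^2$, we have $\varepsilon_q(T)\le\mathbb P(\chi^2_{2q}\le2T)\le\min\{1,T^q/q!\}$. Also $T\le2/(d\tau^4)$. With Theorems 1 and 3, this proves (i).

For $r=T/q\le1$, the Chernoff bound gives
$$\mathcal V\ge1/\varepsilon_q(T)\ge\exp\{q(r-1-\log r)\}. \tag{15}$$
The $k$th term of $\kappa$ equals $(k+1)(k+2)\,q!\,y^k/(q-k)!$. Hence
$$\kappa\le\frac2{(1-qy)^3}\quad\text{if }qy<1,\qquad\qquad \kappa\le(q+2)^2\,q!\,y^qe^{1/y}\quad\text{always}. \tag{16}$$
In the regime of (ii), $q\tau^2=\sqrt{xq/d}\to0$, $qy\to x$ and $r\to1/x$. Theorem 3 always gives $\mathcal V\ge1$. The first bound in (16) settles $x<1$. For $x\ge1$, the second bound and Stirling's formula give the upper limit in (9). The lower limit follows from (15) when $x>1$, and from $\mathcal V\ge1$ when $x=1$. $\square$

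### A.6 Recovery without the Volume Condition

*Proof of Proposition 5.* We use the standard Gaussian splitting $Z^\pm=Z\pm\Xi'$. Given $\Gamma$, these are independent with noise variance $\varsigma^2=2\sigma^2$. Compute $\hat K$ from $Z^-$ at that noise level. Since $q\tau^2\le\sqrt x/2$, the bounds (11) and (13) apply with $\varsigma$ in place of $\sigma$ and $\kappa\le16$.

*The weight.* Let $\mathcal B=\{v\in\mathbb R^{q\times2}:\|v\|_F^2\le4q/\rho^2\}$ and
$$g(\Gamma)=(2\pi)^{-q}\int_{\mathcal B}\exp\big(-\tfrac12\operatorname{tr}v^\top\Gamma^\top\Gamma v\big)\,dv .$$
Then $Dg=\mathbb P(v\in\mathcal B)$, where $v$ has independent $N(0,G^{-1})$ columns. Markov's inequality gives $Dg\in[1/2,1]$. On $\mathcal B$ we have $\varsigma^2\|v\|_F^2\le1/64$, so all Gaussian integrals below converge absolutely. In particular, adding imaginary noise of variance $\varsigma^2$ and averaging gives a bounded unbiased estimator $\hat g(Z^+)$ of $g$.

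*Its second moment.* By (10), $\mathbb E\hat g^2=\mathbb E|g(\Gamma+\varsigma W)|^2$ conditionally on $\Gamma$. Write this as a double integral over $v,v'\in\mathcal B$. Put $F=\varsigma^2v^\top v'$ and $\mathbf F=\left(\begin{smallmatrix}0&F\\F^\top&0\end{smallmatrix}\right)$, so that $\|F\|_F\le1/64$. Use $e^{-z^\top z/2}=\mathbb Ee^{\mathrm i\zeta^\top z}$ with $\zeta\sim N(0,I_2)$. A row $\gamma$ of $\Gamma$ then contributes the factor
$$\det(I-\mathbf F)^{-1/2}\exp\big(-\tfrac12b^\top(I-\mathbf F)^{-1}b\big),\qquad b=(v^\top\gamma,\,-v'^\top\gamma).$$
We have $(I-\mathbf F)^{-1}\succeq I+\mathbf F$ and $\det(I-\mathbf F)\ge e^{-2\|F\|_F^2}$. Thus, with $v,v'$ now independent Gaussian matrices as above and $H=v^\top Gv'$,
$$D^2\,\mathbb E\hat g^2\le\mathbb E\big[\mathbf 1_{v,v'\in\mathcal B}\exp(d\|F\|_F^2+\langle F,H\rangle)\big].$$

Each $H_{jk}$ is an inner product of two independent standard Gaussian vectors in $\mathbb R^q$. So $\mathbb Ee^{tH_{jk}}\le e^{qt^2}$ for $|t|\le1/2$. Put $\omega_{jk}=\min\{H_{jk}^2/(4q),|H_{jk}|/4\}$. Then $\mathbb P(\omega_{jk}>t)\le2e^{-t}$, and $\mathbb Ee^{\omega_{jk}/2}\le3$. Since $|F_{jk}|\le1/64$,
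$$F_{jk}H_{jk}\le16qF_{jk}^2+\omega_{jk}/16 .$$
The exponent is therefore at most $\sum_{j,k}(5dF_{jk}^2+\omega_{jk}/16)$. Given $v'\in\mathcal B$, each $F_{jk}$ is a centered Gaussian of variance at most $16x/d$, so $\mathbb E[e^{40dF_{jk}^2}\mid v']\le\sqrt2$. Hölder's inequality with eight factors gives $D^2\,\mathbb E\hat g^2\le3$.

*The estimator.* Use $\hat g(Z^+)\hat K(Z^-)$ in place of $\hat K(Z)$ in (5). Its conditional mean is $DgP$, which annihilates $\Gamma$ and has expectation at least $\lambda I/2$. Its expected squared Frobenius norm is at most $96d$. By (11), its product with $\Gamma a+\xi$ has second moment at most $7\sigma^2\cdot96d$. Step 4 of Section A.2 now gives $\mathcal V(\lambda,\infty)\le C/\lambda^2$. $\square$
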